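\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mse}{\mathrm{mse}_{\mathrm{CL}}}

\title{Cross-learning Guarantees via Noise Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the two guarantees that Cervi\~no,
Bazerque, Calvo-Fullana and Ribeiro obtained for the cross-learning
estimator of two Gaussian means. The first says that, at the true distance
between the means, its mean squared error is at most $3/4$ of that of
separate estimation. The second says that it can be tuned to do strictly
better than pooling when the means differ. We write the error in the
estimated difference as a centered noise variable clipped to an interval.
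Each guarantee then follows by averaging one pointwise inequality. The proof
needs no closed form for the error, no special function and no derivative.
It also gives explicit ranges for the tuning parameter and, for the error
averaged over the two tasks, applies to any noise with finite variance.
\end{abstract}

\begin{IEEEkeywords}
Multi-task learning, cross-learning, constrained estimation.
\end{IEEEkeywords}

\section{Introduction}

When several estimation problems are related, the data gathered for one of
them carry information about the others. Making use of this information is
the aim of \emph{multi-task learning} \cite{caruana}. Two baselines are
always available: the \emph{agnostic} estimator treats each task alone, and
the \emph{consensus} estimator fits one model to all the data.
\emph{Cross-learning} moves between them by limiting how far apart the
models may be. Cervi\~no, Bazerque, Calvo-Fullana and Ribeiro
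\cite[Claims 1 and 2]{source} showed that it improves on both baselines when
the tasks are to estimate two Gaussian means. Their proof expresses the Mean
Squared Error (MSE) through the error function. It then differentiates an
auxiliary function and takes its limit at infinity for the first claim, and
differentiates the MSE for the second.

Other routes to these results come from two lines of work. Within
cross-learning, Agorio et al.\ \cite[Prop.~1]{agorio} extend the comparison
with consensus to many tasks and dimensions. They compute the derivative of
the MSE at consensus and find its sign through polar coordinates and a
symmetry argument. Their comparison with the agnostic estimator lets the
tuning depend on the data and does not give the factor $3/4$. Within
constrained estimation, two normal means with a bounded difference were
studied by van Eeden and Zidek \cite{vez}, and clipped estimators of one
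bounded mean are compared in \cite{dou}. Passing to the sum and difference
of the observations is a classical device in that area \cite{bc,ms}, and is
also the first step in \cite{source}. The factor $3/4$ can be deduced from
the general bound on the risk of constrained least squares by the
statistical dimension of a tangent cone \cite{oh,bellec}, since a half-plane
has statistical dimension $3/2$ \cite{almt}.

In this paper, we keep the sum and difference and replace everything after
them with two pointwise inequalities. The first is the one-dimensional case
of the tangent cone idea, where it is immediate and requires none of the
general theory. The second takes the place of the derivative calculations in
\cite{source,agorio}: it only compares the probabilities of two half-lines.
The whole proof is in Section~\ref{sec:proof} and uses none of the results
cited above. Section~\ref{sec:further} collects some by-products.

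\section{Problem Formulation}

Given $N$ tasks with losses $L_1,\dots,L_N$, cross-learning assigns a
parameter $\theta_i$ to each task and confines all of them to a ball of
radius $r$ with a free center $\theta_g$,
\begin{equation}
\min_{\{\theta_i\},\theta_g}\ \sum_{i=1}^N L_i(\theta_i)
\quad\text{s.t. } \|\theta_i-\theta_g\|\le r \ \text{ for all } i.
\tag{PCL}\label{eq:pcl}
\end{equation}
The guarantees of \cite{source} concern two scalar tasks with quadratic
loss. In that case the constraint says that the two parameters differ by at
most $\epsilon:=2r$.

\subsection{The case of two sample means}

Let $X_j\sim\mathcal N(\mu_x,\sigma^2)$ and
$Y_j\sim\mathcal N(\mu_y,\sigma^2)$, $j=1,\dots,M$, be independent, with
$\sigma>0$. Put $\epsilon_0:=|\mu_x-\mu_y|$ and $\sigma_M^2:=\sigma^2/M$.
For a deterministic $\epsilon\ge0$, the cross-learning estimator
$(\hat\mu_x,\hat\mu_y)$ is the solution of
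\begin{equation}\label{eq:est}
\begin{aligned}
\min_{\bar\mu_x,\bar\mu_y}\quad
 &\sum_{j=1}^M\big[(X_j-\bar\mu_x)^2+(Y_j-\bar\mu_y)^2\big]\\
\text{s.t.}\quad &|\bar\mu_x-\bar\mu_y|\le\epsilon .
\end{aligned}
\end{equation}
Write $\mse(\epsilon):=\E[(\hat\mu_x-\mu_x)^2]$. We will see that
$\hat\mu_y$ has the same MSE. The agnostic estimator consists of the sample
means $\bar X_M$ and $\bar Y_M$, each with MSE $\sigma_M^2$, and consensus
is the choice $\epsilon=0$. We prove the two claims of \cite{source} in the
following slightly stronger forms.

\begin{claim}\label{cl:agnostic}
For all $\epsilon_0\ge0$ and $\sigma_M>0$,
\[
\mse(\epsilon_0)<\tfrac34\,\sigma_M^2 .
\]
\end{claim}

Thus knowing the distance between the means always removes at least a
quarter of the agnostic error. The second claim of \cite{source} asserts
that some $\epsilon>0$ improves on consensus. We give an interval of such
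values.

\begin{claim}\label{cl:consensus}
Let $\epsilon_0>0$ and $\sigma_M>0$, and let $p>0$ be the probability that a
$\mathcal N(0,2\sigma_M^2)$ variable lies in $[-\epsilon_0,\epsilon_0]$.
Then
\[
\mse(\epsilon)<\mse(0)\quad\text{for all } 0<\epsilon<p\,\epsilon_0 .
\]
\end{claim}

The hypothesis $\epsilon_0>0$ is not written in the statement in
\cite{source}, but its proof uses it. We check in Section~\ref{sec:sharp}
that it is necessary, and that $\epsilon$ must be allowed to depend on
$\epsilon_0$.

\section{Proof Construction}\label{sec:proof}

Changing the sign of all the data if needed, assume
$\mu_x-\mu_y=\epsilon_0$. Let $U:=\bar X_M-\mu_x$ and $V:=\bar Y_M-\mu_y$,
and set
\[
Z:=U+V,\qquad W:=V-U .
\]
These are jointly Gaussian and uncorrelated, hence independent, and each has
law $\mathcal N(0,2\sigma_M^2)$.

We solve \eqref{eq:est} directly for the errors $a:=\bar\mu_x-\mu_x$ and
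$b:=\bar\mu_y-\mu_y$. Up to a term that does not depend on $(a,b)$, the
objective is $M$ times
\[
(a-U)^2+(b-V)^2=\frac{(a+b-Z)^2+(b-a-W)^2}{2},
\]
and the constraint is $|(b-a)-\epsilon_0|\le\epsilon$. The minimizer
therefore has $a+b=Z$ and $b-a=T_\epsilon$, where
\begin{equation}\label{eq:clip}
T_\epsilon:=\text{the point of }
[\epsilon_0-\epsilon,\epsilon_0+\epsilon]\text{ nearest to }W .
\end{equation}
The two errors are $(Z\mp T_\epsilon)/2$. As $Z$ is centered and independent
of $T_\epsilon$, both have mean square
\begin{equation}\label{eq:mse}
\mse(\epsilon)=\tfrac12\sigma_M^2+\tfrac14\E[T_\epsilon^2].
\end{equation}

\begin{proof}[Proof of Claim~\ref{cl:agnostic}]
For $\epsilon=\epsilon_0$ the interval in \eqref{eq:clip} is
$[0,2\epsilon_0]$. With $W_+:=\max(W,0)$, this gives
\[
0\le T_{\epsilon_0}\le W_+ ,
\]
and the second inequality is strict on the event $W>2\epsilon_0$, which has
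positive probability. Since $W$ is symmetric,
\[
\E[T_{\epsilon_0}^2]<\E[W_+^2]=\tfrac12\E[W^2]=\sigma_M^2 .
\]
The claim follows from \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:consensus}]
Consensus has $T_0=\epsilon_0$. For $0<\epsilon<p\,\epsilon_0$, write
$T_\epsilon=\epsilon_0+\Delta$, so that $|\Delta|\le\epsilon$. If $W\le0$,
then $W$ lies to the left of the interval in \eqref{eq:clip}, and
$\Delta=-\epsilon$. Moreover, $\Delta$ can be positive only if
$W>\epsilon_0$. Hence
\[
\Delta\le\epsilon\,\mathbf 1[W>\epsilon_0]-\epsilon\,\mathbf 1[W\le0].
\]
By symmetry, these two events have probabilities $(1-p)/2$ and $1/2$. Thus
$\E[\Delta]\le-p\epsilon/2$, and
\[
\E[T_\epsilon^2]-\E[T_0^2]
=2\epsilon_0\E[\Delta]+\E[\Delta^2]
\le\epsilon(\epsilon-p\,\epsilon_0)<0 .
\]
The claim follows from \eqref{eq:mse}.
\end{proof}

\section{Further Results}\label{sec:further}

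Both claims are now proved. The same description of the error recovers the
remarks that accompany them in \cite{source} and shows which hypotheses
matter.

\subsection{Choice of the centrality parameter}

It is observed in \cite{source} that $\mse$ is continuous and stays below
$\sigma_M^2$ near $\epsilon_0$. Continuity follows from \eqref{eq:mse} and
$|T_\epsilon-T_{\epsilon'}|\le|\epsilon-\epsilon'|$. For an explicit range,
note that
$\epsilon_0-\epsilon\le T_\epsilon\le\max(\epsilon_0-\epsilon,W)$. Hence
$T_\epsilon^2\le W_+^2+(\epsilon-\epsilon_0)^2$, strictly when
$W>\epsilon_0+\epsilon$, and
\[
\mse(\epsilon)<\tfrac34\sigma_M^2+\tfrac14(\epsilon-\epsilon_0)^2
\quad\text{for all }\epsilon\ge0 .
\]
So cross-learning beats the agnostic estimator whenever
$|\epsilon-\epsilon_0|\le\sigma_M$. Also, when $\epsilon_0>0$, a single
value of $\epsilon$ meets the bounds of both claims: take whichever of
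$\epsilon_0$ and $p\,\epsilon_0/2$ has the smaller MSE.

\subsection{Sharpness of the claims}\label{sec:sharp}

Fix $\sigma_M$. As $\epsilon_0$ grows from $0$ to $\infty$, the variable
$T_{\epsilon_0}=\min(W_+,2\epsilon_0)$ increases from $0$ to $W_+$. By
monotone convergence, $\mse(\epsilon_0)$ increases from
$\frac12\sigma_M^2$ to $\frac34\sigma_M^2$. The constant in
Claim~\ref{cl:agnostic} is therefore optimal.

Next fix $\epsilon>0$. Since $W\ge\epsilon$ implies
$T_\epsilon\ge\epsilon$, we have
$\E[T_\epsilon^2]\ge\epsilon^2\,\Prob(W\ge\epsilon)$. This bound is positive
and does not depend on $\epsilon_0$, whereas $\E[T_0^2]=\epsilon_0^2$. So
consensus is strictly better than this $\epsilon$ for all sufficiently small
$\epsilon_0\ge0$. In particular, no $\epsilon>0$ improves on consensus when
$\epsilon_0=0$, and no single $\epsilon$ does so for all $\epsilon_0>0$.

\subsection{Noise that is not Gaussian}

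Suppose only that the $2M$ variables $X_j-\mu_x$ and $Y_j-\mu_y$ are
independent and identically distributed, with mean zero and variance
$\sigma^2$. Let $\mse$ now be the average of the two tasks' MSEs, and let
$p:=\Prob(|W|\le\epsilon_0)$. Then Claim~\ref{cl:agnostic} holds with $\le$
in place of $<$, and Claim~\ref{cl:consensus} holds unchanged.

Indeed, the average of the two squared errors is $(Z^2+T_\epsilon^2)/4$, so
\eqref{eq:mse} holds without independence of $Z$ and $W$. Exchanging $U$ and
$V$ shows that $W$ is symmetric. Therefore $\E[W_+^2]=\sigma_M^2$,
$\Prob(W>\epsilon_0)=(1-p)/2$ and $\Prob(W\le0)\ge1/2$, which is what the
two proofs need. Finally, $p>0$ when $\epsilon_0>0$: some interval of length
$\epsilon_0$ contains $U$ with probability $q>0$, and it contains both $U$
and $V$ with probability $q^2$.

\section{Conclusion}

For two sample means, cross-learning leaves the noise in the sum untouched
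and clips the noise in the difference to
$[\epsilon_0-\epsilon,\epsilon_0+\epsilon]$. This accounts for both
guarantees of \cite{source}. At $\epsilon=\epsilon_0$, clipping erases the
negative half of that noise, and with it a quarter of the agnostic error.
Near $\epsilon=0$, widening the interval moves the clipped noise toward zero
more often than away from it, for a gain of order $\epsilon$ at a cost of
order $\epsilon^2$.

\end{document}
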